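\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand\ud{{\mathrm{d}}}
\newcommand\bP{{\mathbb{P}}}
\newcommand\bE{{\mathbb{E}}}
\newcommand\bR{{\mathbb{R}}}
\newcommand\cN{{\mathcal{N}}}
\newcommand\cV{{\mathcal{V}}}
\newcommand\eps{\epsilon}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Optimal coupling in the near field, for the Kolmogorov diffusion
and all linear hypoelliptic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least probability that a co-adapted coupling of two nearby copies of a degenerate diffusion fails to succeed before an independent exponential time. For every linear diffusion with constant coefficients satisfying the Kalman rank condition, we prove that this probability is asymptotic, as the separation tends to zero, to a homogeneous function. We characterize this function in terms of one norm on the noise directions, and give a formula for it in the kinetic case. The scaling is not Brownian: a discrepancy $y$ in the $k$th iterated integral of Brownian motion costs a multiple of $|y|^{1/(k+1)}$, against order $|y|^{2/(2k+1)}$ for a maximal coupling.

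For the Kolmogorov diffusion, and for the related control problem in any power-law shear flow, we also find the asymptotics at the origin of both boundaries of the region in which it is optimal to switch the diffusion off. For the Kolmogorov diffusion the two exponents are $2$ and $12/5$. This disproves a conjecture of Jansons and Metcalfe, who predicted $\sqrt3$ for the first.
\end{abstract}

\noindent\emph{Keywords:} Kolmogorov diffusion, optimal coupling, hypoelliptic diffusion, stochastic control, free boundary.
\emph{Classification:} 60J60, 93E20, 35R35.

\section{Introduction}\label{sec:intro}

A \emph{coupling} builds two copies of a Markov process on one probability space, with the aim of making them meet. Most couplings in use are \emph{co-adapted}: neither copy sees the future of the other. Markovian couplings are of this kind. For Brownian motion the restriction costs nothing, because reflection is as fast as any coupling. When the noise drives only some of the coordinates, the others must be steered indirectly, and the best co-adapted coupling solves a degenerate control problem.

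The basic example is the Kolmogorov diffusion, which is Brownian motion together with its time integral. Ben Arous, Cranston and Kendall \cite{BCK} coupled it by alternating reflection with synchronous coupling. Kendall and Price \cite{KP} coupled any finite number of iterated integrals, and posed the problem of coupling optimally before an independent exponential time. Jansons and Metcalfe \cite{JM} studied this problem numerically and by formal asymptotics, as the case $\beta=1$ of steering a particle to the origin in a shear flow $v(x)=\sgn(x)|x|^\beta$. They observed that in $x>0$ the diffusion should be switched off between two curves $y=b(x)$ and $y=a(x)$, and conjectured that
\begin{equation}\label{eq:conj}
 \lim_{x\downarrow0}\frac{\log(-b(x))}{\log x}
 =\tfrac12\bigl(\beta-1+(\beta^2+2\beta+9)^{1/2}\bigr).
\end{equation}
They asked whether there are near-field scaling laws for iterated diffusions, and whether such laws can be sharpened to asymptotics. They also proposed the extension to linear flows.

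Later work has shown what co-adapted couplings cannot do. Banerjee and Kendall \cite{BK} proved that the Kolmogorov diffusion has no maximal Markovian coupling, no Markovian strategy that matches the decay of total variation from all starting points, and no Markovian strategy that is best for all deadlines at once. Bou-Rabee, Cox and Schieven \cite{BCS} extended the second of these results to kinetic Langevin diffusions with quadratic potential. Mixtures of reflection and synchronous coupling do give contraction rates \cite{EGZ}, but are not claimed to be optimal. We know of no rigorous determination of the optimum near the origin, or of its switching curves.

In this paper we answer these near-field questions, optimizing over all co-adapted controls. Let $u(z)$ be the least probability of failure from separation $z$, for a deadline of rate $\lambda$. For every constant-coefficient linear diffusion satisfying the Kalman condition, we prove that $u(z)/U(z)\to1$ as $z\to0$, where $U$ is a homogeneous function (Theorem~\ref{thm:main}). It depends only on $\lambda$, on the principal part of the drift, and on a norm $c$ that measures the cost of a small separation in the noise directions. We do not evaluate $c$ in closed form. For iterated Kolmogorov diffusions,
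\[
 U(z)\asymp |z_0|+|z_1|^{1/2}+|z_2|^{1/3}+\dots+|z_n|^{1/(n+1)} .
\]
For each shear flow $v(x)=\sgn(x)|x|^\beta$ with $\beta>0$, we then prove that
\[
 b(x)\sim-\kappa_b\,x^{\beta+1},\qquad
 a(x)\sim-\kappa_a\,x^{(\beta+1)^2(\beta+2)/(\beta^2+3\beta+1)}
 \qquad(x\downarrow0),
\]
with constants explicit in terms of $c$ (Theorem~\ref{thm:boundary}). Thus \eqref{eq:conj} is false for every $\beta>0$.

In \S\ref{sec:formulation} we set up the control problems. In \S\ref{sec:scaling} we find the order of magnitude of $u$ and construct the norm $c$, and in \S\ref{sec:asymptotics} we identify the limit $U$. In \S\ref{sec:region} we locate the no-diffusion region, without assuming any regularity of $u$ or of the boundaries. Finally, in \S\ref{sec:discussion}, we compare the results with the scaling argument and the computations of \cite{JM}.

\section{Formulation}\label{sec:formulation}

Fix $\lambda,D>0$ and a Euclidean space $E_0$. A \emph{control} is a continuous $E_0$-valued martingale $N$, on any filtered probability space, with $N_0=0$ and $\ud\langle N\rangle_t\le 2D\,\mathrm{Id}\,\ud t$. We say that $N$ \emph{waits} when it is constant, and \emph{diffuses} when it moves along a line as a Brownian motion of variance rate $2D$. The letter $C$ denotes constants that may change from line to line.

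\subsection{Linear flows}

Let $E_0$ be a proper subspace of $\bR^d$, and let $W$ be a standard Brownian motion in $E_0$. Consider the diffusion $\ud\Xi=A\Xi\,\ud t+(D/2)^{1/2}\ud W$, where $A$ is a constant matrix. Any constant degenerate noise can be written in this way, by choosing the inner product on $E_0$. In a co-adapted coupling, the driving motions $W$ and $W'$ are Brownian for a common filtration. The separation then obeys
\begin{equation}\label{eq:linear}
 \ud Z_t=AZ_t\,\ud t+\ud N_t ,
\end{equation}
where $N=(D/2)^{1/2}(W-W')$ is a control. Every control arises in this way. Indeed, on a larger space take a continuous martingale $N^\perp$, orthogonal to $N$, with $\langle N\rangle_t+\langle N^\perp\rangle_t=2Dt\,\mathrm{Id}$, and let $W,W'=(N^\perp\pm N)/\sqrt{2D}$.

We assume the Kalman condition, which here is equivalent to hypoellipticity: $E_0+AE_0+\dots+A^nE_0=\bR^d$ for some least $n\ge1$. We use the standard block form \cite{LP}. Choose subspaces $E_k$ with
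\[
 E_0\oplus\dots\oplus E_k=E_0+AE_0+\dots+A^kE_0 ,
\]
and an inner product that makes them orthogonal. Write $z=(z_0,\dots,z_n)=(x,y)$, with $x=z_0$. Let $\hat A$ consist of the blocks $E_{k-1}\to E_k$ of $A$, all of which are onto. Define
\[
 \delta_\eps z\equiv(\eps^{k+1}z_k)_{k=0}^n,\qquad
 \|y\|\equiv\sum_{k=1}^n|z_k|^{1/(k+1)},\qquad
 \Theta_t\equiv e^{t\hat A},\qquad \gamma\equiv\frac1{n+1}.
\]
Since $AE_k\subset E_0\oplus\dots\oplus E_{k+1}$, we have $A^\eps\equiv\eps\,\delta_\eps^{-1}A\delta_\eps\to\hat A$ as $\eps\to0$.

\subsection{Shear flows}

Here $E_0=\bR$ and $Z=(X,Y)$ obeys
\begin{equation}\label{eq:shear}
 \ud X_t=\ud N_t,\qquad \ud Y_t=v(X_t)\,\ud t,\qquad v(x)=\sgn(x)|x|^\beta,\quad\beta>0 .
\end{equation}
We put $p\equiv1/(\beta+1)$ and $\nu\equiv1/(\beta+2)$, and define
\[
 \delta_\eps(x,y)\equiv(\eps x,\eps^{\beta+1}y),\qquad
 \|y\|\equiv|y|^p,\qquad
 \Theta_t(x,y)\equiv(x,y+tv(x)),\qquad\gamma\equiv p .
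\]
The Kolmogorov diffusion is the case $\beta=1$, and is also a linear flow with $n=1$. In both problems we write $\|z\|\equiv|x|+\|y\|$, so that $\|\delta_\eps z\|=\eps\|z\|$.

\subsection{The value function}

Let $\tau$ be the time at which $Z$ first hits the origin. The best probability of hitting it before an independent exponential time of rate $\lambda$ is
\[
 \phi(z)\equiv\sup_N\bE^z[e^{-\lambda\tau}].
\]
We put $u\equiv1-\phi$ and $U_\eps(z)\equiv u(\delta_\eps z)/\eps$. These functions are even.

The laws of controls form a weakly compact set, and $e^{-\lambda\tau}$ is an upper semicontinuous function of $(z,N)$. Hence $\phi$ is upper semicontinuous and optimal controls exist. The set of laws is stable under conditioning and concatenation, so the dynamic programming principle holds (see \cite{ENJ,NvH}): for every control and every stopping time $\rho$,
\begin{equation}\label{eq:dp}
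 \phi(z)\ge\bE^z[e^{-\lambda\rho}\phi(Z_\rho)],
 \quad\text{with equality if the control is optimal and $\rho\le\tau$.}
\end{equation}
The integrand is zero on $\{\rho=\infty\}$.

For shear flows, \eqref{eq:dp} is the rigorous form of the backward equation
\[
 v\phi_y+D[\phi_{xx}]^+=\lambda\phi
\]
of \cite{JM}. We define the \emph{no-diffusion region} in $x>0$ to be the set of points from which it is optimal to wait:
\begin{equation}\label{eq:N}
 \cN\equiv\{(x,y):x>0,\ \phi(x,y)=e^{-\lambda t}\phi(x,y+tv(x))\text{ for some }t>0\}.
\end{equation}
Wherever $\phi$ is smooth, $\cN$ contains the points with $\phi_{xx}<0$ and excludes those with $\phi_{xx}>0$, in agreement with \cite{JM}. The \emph{diffusion-on} and \emph{diffusion-off} boundaries are
\[
 a(x)\equiv\sup\{y:(x,y)\in\cN\},\qquad b(x)\equiv\inf\{y:(x,y)\in\cN\}.
\]

\section{Near-field scaling law}\label{sec:scaling}

Moving $x$ by $\eps$ typically takes a time $\eps^2$, but with probability of order $\eps$ it takes a time of order one. Such a move therefore carries the same risk as waiting for a time $\eps$. This suggests giving space and time the same weight, which is what $\delta_\eps$ does.

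\subsection{A successful strategy}

We alternate diffusing and waiting, as in \cite{BCK,KP}.

\begin{lemma}\label{lem:upper}
In both problems, $u(z)\le C\|z\|$.
\end{lemma}

\begin{proof}
In a \emph{move by} $w\in E_0$, the control diffuses along the direction of $w$ until its increment equals $w$. The \emph{size} of a move is the larger of its greatest displacement and the square root of its duration. The size exceeds $r$ with probability at most $C|w|/r$.

We may assume that $\eps=\|z\|$ is small. We construct a \emph{cycle} consisting of waits and a bounded number of moves, each by at most $C\eps$. Let $\rho$ be its duration, and let $R$ be $\eps$ plus the sum of the sizes of its moves. The cycle will satisfy
\begin{equation}\label{eq:cycle}
 \bP[R>r]\le C\eps/r;\qquad
 \rho\le C\eps+R^2\ \text{ and }\ \|Z_\rho\|\le CR^{1+\gamma}\ \text{ on }\{R\le1\}.
\end{equation}

In a shear flow, move $X$ to $-\eps\sgn y$, wait for a time $|y|/\eps^\beta\le\eps$, and move $X$ to $0$. The wait cancels $y$, so $|Y_\rho|\le R^{\beta+2}$. This gives \eqref{eq:cycle}, because $p(\beta+2)=1+p$.

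In a linear flow, the map $(w_0,\dots,w_n)\mapsto\sum_je^{-j\hat A}w_j$ takes $E_0^{n+1}$ onto $\bR^d$. To see this, let $\ell$ be a linear functional that vanishes on its range. For $w\in E_0$, the polynomial $t\mapsto\ell(e^{-t\hat A}w)$ has degree at most $n$ and has $n+1$ zeros. So $\ell$ vanishes on each $\hat A^kE_0=E_k$. For small $\eps$, the map with $A^\eps$ in place of $\hat A$ therefore has a uniformly bounded right inverse. Undoing the scaling, we find $w_j\in E_0$ with
\[
 |w_j|\le C\eps,\qquad z+\sum_{j=0}^ne^{-j\eps A}w_j=0 .
\]
Make the moves $w_0,\dots,w_n$, separated by waits of length $\eps$. Then
\[
 Z_\rho=\sum_j\int_{\text{move }j}\bigl(e^{(\rho-t)A}-e^{(\rho-j\eps)A}\bigr)\,\ud N_t ,
\]
and move $j$ takes place within $[j\eps,j\eps+R^2]$. For bounded $t$, the block $E_0\to E_k$ of $Ae^{tA}$ is $O(t^{(k-1)^+})$. On $\{R\le1\}$ we have $\rho\le CR$, so integration by parts bounds the $k$th component of $Z_\rho$ by $CR^3R^{(k-1)^+}\le CR^{k+2}$. This gives \eqref{eq:cycle}.

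Now repeat the cycle from its end point, and give up as soon as a cycle has $R>r_0$. By \eqref{eq:cycle},
\[
 \bE[\|Z_\rho\|;R\le r_0]\le Cr_0^\gamma\eps,\qquad \bE[\rho;R\le r_0]\le C\eps .
\]
Fix $r_0$ so small that $Cr_0^\gamma\le\frac12$ and that successive end points stay in the range where the cycle is defined. The sum of $\|Z\|$ over the starting points of all cycles then has mean at most $2\eps$. So we give up with probability at most $C\eps$, and the cycles with $R\le r_0$ have total duration of mean at most $C\eps$. If we never give up, $Z$ reaches the origin within that duration, by continuity. Hence $u(z)\le C\eps$.
\end{proof}

\subsection{Linear flows: subadditivity and the lower bound}

In a linear flow $u$ satisfies the triangle inequality familiar from transport distances:
\begin{equation}\label{eq:subadd}
 u(z+z')\le u(z)+u(z').
\end{equation}
Take optimal controls for $z$ and $z'$, frozen after the hitting times $\tau$ and $\tau'$. Represent them as $\int\sigma\,\ud W$ and $-\int\sigma'\,\ud W'$, with symmetric matrices $\sigma,\sigma'$ between $0$ and $\sqrt{2D}\,\mathrm{Id}$. The Yamada--Watanabe construction \cite[\S5.3.D]{KS} realizes both on one filtered space with $W=W'$. The eigenvalues of $\sigma-\sigma'$ lie in $[-\sqrt{2D},\sqrt{2D}]$, so the sum of the two controls is a control. It takes $z+z'$ to the origin by the time $\max(\tau,\tau')$, which proves \eqref{eq:subadd}.

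At time $1$ the two copies have Gaussian laws with the same nonsingular covariance, and means that differ by $e^Az$. The coupling inequality therefore gives
\begin{equation}\label{eq:tv}
 u(z)\ge(1-e^{-\lambda})\inf_N\bP^z[\tau>1]\ge c_0\min(|z|,1)
\end{equation}
for some $c_0>0$. We can improve this to
\begin{equation}\label{eq:lower}
 u(z)\ge\|z\|/C\qquad\text{for small }z.
\end{equation}
Put $\eps=u(z)$, use an optimal control, and fix a large $M$. Markov's inequality gives $\bP[\tau>M\eps]\le2/(\lambda M)$ for small $z$. By \eqref{eq:dp} and \eqref{eq:tv}, $|Z|$ is at least $M\eps$ at some time before $\tau$ with probability at most $1/(c_0M)$. So with positive probability the path $\delta_\eps^{-1}Z_{\eps t}$ reaches the origin by time $M$, with its $x$ component bounded by $M$. Its other components solve a linear differential equation with bounded coefficients, forced by the $x$ component. Solving backwards from the origin gives $|\delta_\eps^{-1}z|\le C$, which is \eqref{eq:lower}.

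\subsection{Shear flows: the first quadrant}

In a shear flow, an optimal control for $(x,y)$ takes $(x,y+h)$ to $(0,h)$. Hence
\begin{equation}\label{eq:ysub}
 \phi(x,y+h)\ge\phi(x,y)\phi(0,h),\qquad |u(x,y+h)-u(x,y)|\le C|h|^p .
\end{equation}
Brownian scaling gives
\begin{equation}\label{eq:brown}
 \phi(r^{1/2}x,r^{1+\beta/2}y)=\sup_N\bE^{(x,y)}[e^{-r\lambda\tau}] .
\end{equation}
In particular, $f(y)\equiv u(0,y)$ is a nondecreasing function of $|y|$.

For any control, let $q_t\equiv\langle X\rangle_t/2D$, and call $I_t\equiv t-q_t$ the \emph{idle time}. Both are nondecreasing. By the Dambis--Dubins--Schwarz theorem, $X$ is a Brownian motion of variance rate $2D$, run on the clock $q$. For $x\ge0$, let $T$ be the time at which this Brownian motion hits $0$, and let $S$ be the integral of $v$ along it up to $T$. If $X$ first hits $0$ at a finite time $\rho$, then
\begin{equation}\label{eq:idle}
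 \rho\ge T,\qquad Y_\rho=y+S+J,\qquad J\equiv\int_0^\rho v(X)\,\ud I\ge0 .
\end{equation}
Since $f$ is monotone, \eqref{eq:dp} shows that it is optimal to diffuse throughout the first quadrant:
\begin{equation}\label{eq:quadrant}
 \phi(x,y)=\bE^x[e^{-\lambda T}\phi(0,y+S)]\qquad(x,y\ge0).
\end{equation}
By Lemma~\ref{lem:upper}, \eqref{eq:ysub} and \eqref{eq:quadrant}, $\phi$ is positive everywhere.

\subsection{The cost of a small move}

\begin{lemma}\label{lem:c}
In both problems $u$ is continuous, and $|u(x,y)-u(x,0)|\le C\|y\|$. Every sequence $\eps\to0$ has a subsequence along which $U_\eps$ converges locally uniformly. The limit
\[
 c(x)\equiv\lim_{\eps\downarrow0}u(\eps x,0)/\eps
\]
exists locally uniformly, and is a norm on $E_0$.
\end{lemma}

\begin{proof}
In a linear flow, \eqref{eq:subadd} and Lemma~\ref{lem:upper} give $|U_\eps(z)-U_\eps(z')|\le C\|z-z'\|$ for every $\eps$. This gives the first two assertions. Also $u(rx,0)\le\lfloor r/\eps\rfloor u(\eps x,0)+C\eps|x|$, so $c(x)$ exists and equals $\sup_ru(rx,0)/r$. It is homogeneous, even and subadditive, and it is positive for $x\neq0$ by \eqref{eq:tv}.

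In a shear flow, move $X$ from $x$ to $x'$, and let $R$ be the size of the move. By \eqref{eq:ysub},
\[
 u(x,y)-u(x',y)\le\bE\min\bigl(1,\lambda R^2+C(|x|+R)^{\beta p}R^{2p}\bigr)
 \le C|x-x'|+C|x|^{1+p}.
\]
The middle expression tends to zero with $x-x'$, so $u$ is continuous. On bounded sets we obtain $|U_\eps(z)-U_\eps(z')|\le C\|z-z'\|+C\eps^p$, which suffices for the Arzel\`a--Ascoli argument.

By \eqref{eq:quadrant}, $\phi$ is nonincreasing in $y$ in the first quadrant. For $0<x<r$, stop the diffusion in \eqref{eq:quadrant} when it leaves $(0,r)$. This gives $\phi(x,0)\le1-x/r+(x/r)\phi(r,0)$. So $u(x,0)/x$ is nonincreasing in $x>0$. It is positive and bounded, and hence has a positive limit at zero.
\end{proof}

When $E_0=\bR$ we write $c(x)=c|x|$.

\section{Asymptotics in the near field}\label{sec:asymptotics}

The rescaled path $Z^\eps_t\equiv\delta_\eps^{-1}Z_{\eps t}$ solves \eqref{eq:shear}, or \eqref{eq:linear} with $A^\eps$ in place of $A$. It is driven by $N^\eps_t\equiv N_{\eps t}/\eps$, whose variance rate may be as large as $2D/\eps$. So diffusion is instantaneous in the limit, and paths that leave the near field are charged through $c$.

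This leads us to the class $\cV$ of continuous functions $V$ such that
\begin{itemize}
\item[(a)] $V(x,y)$ is convex in $x$;
\item[(b)] $V(z)\le\lambda t+V(\Theta_tz)$ for all $t\ge0$;
\item[(c)] $V(x,y)\le c(x)+C\|y\|$, for some $C$ depending on $V$.
\end{itemize}
For a linear flow with $n=1$, we write $v$ for the block $E_0\to E_1$ of $A$.

\begin{theorem}\label{thm:main}
Consider a linear flow \eqref{eq:linear} satisfying the Kalman condition, or a shear flow \eqref{eq:shear}. The class $\cV$ has a greatest element $U$. It satisfies $U(\delta_\eps z)=\eps U(z)$ and $C^{-1}\|z\|\le U(z)\le C\|z\|$, and
\[
 u(z)/U(z)\to1\qquad\text{as }z\to0 .
\]
For shear flows, and for linear flows with $n=1$ in any dimension,
\begin{equation}\label{eq:formula}
 U(x,y)=\inf\{\lambda t+c(x-w)+c(w):\ t\ge0,\ w\in E_0,\ y+tv(w)=0\}.
\end{equation}
\end{theorem}

The proof occupies the next two subsections.

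\subsection{Convergence}

\emph{Every subsequential limit of $U_\eps$ lies in $\cV$.} Property (c) follows from Lemma~\ref{lem:c}. By \eqref{eq:dp},
\[
 U_\eps(z)\le\bE[\lambda\rho+U_\eps(Z^\eps_\rho)]
\]
for every control and every bounded stopping time $\rho$ on the rescaled clock. Waiting gives (b). Next, diffuse along $w$ until $N^\eps=\pm w$, or until time $1$ if that is sooner. Then $\rho\to0$ in probability, and $Z^\eps_\rho$ is bounded and converges in law to $(x\pm w,y)$ with equal probabilities. This gives midpoint convexity, and hence (a).

\emph{Every $V\in\cV$ satisfies $V\le\liminf U_\eps$.} Let $\hat Z$ solve the limiting equation, that is, \eqref{eq:shear}, or \eqref{eq:linear} with $\hat A$. Suppose that it is driven by a bounded continuous martingale, of any variance rate. For bounded stopping times $\rho$,
\begin{equation}\label{eq:sub}
 V(z)\le\bE[\lambda\rho+V(\hat Z_\rho)] .
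\end{equation}
To see this, alternately apply $\Theta_h$ and add the increment of the martingale over a time step $h$. By (a), (b) and Jensen's inequality, $\lambda t+V$ is a submartingale along this scheme. Stop at the first grid time after $\rho$, let $h\to0$, and use bounded convergence.

Now fix $z$ and a large integer $L$. In the rest of this step, constants may depend on $z$ and $V$ but not on $L$ or $\eps$, and $o(1)$ refers to $\eps\to0$ with $L$ fixed. Use an optimal control from $\delta_\eps z$, and put $\tau^\eps\equiv\tau/\eps$. Since $U_\eps(z)\le C$, for small $\eps$ we have
\[
 \sum_{j=1}^L2^{j-1}\bP[\tau^\eps>2^j]\le\bE\min(\tau^\eps,2^L)\le C .
\]
So there is $K\in\{2,4,\dots,2^L\}$, depending on $\eps$, with $\bP[\tau^\eps>K]\le C/(LK)$.

Let $\rho$ be the least of $\tau^\eps$, $K$, and the first time at which $|N^\eps|=LK$. Write $Z^\eps_\rho=(X,Y)$. Up to time $\rho$, the path $Z^\eps$ is bounded, and is uniformly within $o(1)$ of the path $\hat Z$ driven by $N^\eps$. In a linear flow the $k$th component of $\hat Z$ is at most $CLK^{k+1}$. In a shear flow its $y$ component is at most $CL^\beta K^{\beta+1}$. In both cases,
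\[
 \|Y\|\le CKL^{1-\gamma}.
\]
Lemma~\ref{lem:c} and (c) therefore give
\begin{equation}\label{eq:sandwich}
 U_\eps(X,Y)\ge c(X)-CKL^{1-\gamma}-o(1),\qquad V(X,Y)\le c(X)+CKL^{1-\gamma}.
\end{equation}
The equality in \eqref{eq:dp} gives
\begin{equation}\label{eq:eq}
 U_\eps(z)=\bE[\lambda\rho+U_\eps(X,Y)]+o(1).
\end{equation}
On the event $|N^\eps_\rho|=LK$, \eqref{eq:sandwich} shows that $U_\eps(X,Y)\ge LK/C$. By \eqref{eq:eq}, this event has probability at most $C/(LK)$. Hence $\bP[\rho<\tau^\eps]\le C/(LK)$. On the complementary event $(X,Y)=0$, and $V(0)\le0=U_\eps(0)$. Subtracting \eqref{eq:eq} from \eqref{eq:sub}, and using \eqref{eq:sandwich}, we find
\[
 V(z)-U_\eps(z)\le CKL^{1-\gamma}\,\bP[\rho<\tau^\eps]+o(1)\le CL^{-\gamma}+o(1).
\]
Let $\eps\to0$ and then $L\to\infty$.

These two steps show that every subsequential limit is the greatest element $U$ of $\cV$. Thus $U_\eps\to U$ locally uniformly, and $U$ is homogeneous. Its upper bound is Lemma~\ref{lem:upper}. Its lower bound follows from \eqref{eq:lower} for linear flows, and from \eqref{eq:explicit} below for shear flows. Uniform convergence on $\{\|z\|=1\}$ then gives $u/U\to1$.

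\subsection{The explicit formula}

Let $V_*$ be the right-hand side of \eqref{eq:formula}. A convex function bounded above by $c$ plus a constant is $1$-Lipschitz for the norm $c$. So, whenever $y+tv(w)=0$,
\[
 U(x,y)\le c(x-w)+U(w,y)\le c(x-w)+\lambda t+c(w).
\]
Hence $U\le V_*$, and it remains to check that $V_*\in\cV$.

Take a linear flow first. Choosing $t=|y|^{1/2}$ shows that $c(x)\le V_*(x,y)\le c(x)+C|y|^{1/2}$. This gives (c), and continuity at $y=0$. Near any point with $y\ne0$, we may restrict $t$ to a compact subset of $(0,\infty)$, and continuity follows because $v$ is onto. For $y\ne0$, the cost is convex and the constraint is linear in the variables $(x,w,1/t)$, which gives (a). For (b), suppose that $(t',w)$ is feasible at $\Theta_t(x,y)$. Then $(t+t',w')$ is feasible at $(x,y)$, where $w'=(tx+t'w)/(t+t')$. By convexity,
\[
 c(x-w')+c(w')\le\max\bigl(c(x),\,c(x-w)+c(w)\bigr)=c(x-w)+c(w).
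\]

In a shear flow the minimization is elementary. Put
\begin{equation}\label{eq:kb}
 \kappa_b\equiv\frac{2c}{\beta\lambda},\qquad x_b(s)\equiv(s/\kappa_b)^p .
\end{equation}
For $y=-s<0$, the best choice is $w=\max(x,x_b(s))$, and
\begin{equation}\label{eq:explicit}
 V_*(x,-s)=\begin{cases}
 2c(1+\beta^{-1})\,x_b(s)-cx,&x\le x_b(s),\\
 cx+\lambda s/v(x),&x\ge x_b(s).
 \end{cases}
\end{equation}
Also $V_*$ is even, and $V_*(x,0)=c|x|$. This function is continuous, positive away from the origin, and convex in $x$, and it satisfies (c). It is continuously differentiable in $y\neq0$, with
\begin{equation}\label{eq:Us}
 \frac{\partial}{\partial s}V_*(x,-s)=\frac{\lambda}{v(\max(x,x_b(s)))} .
\end{equation}
This gives (b), and completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Kinetic and iterated diffusions}

Consider the Kolmogorov diffusion in any dimension, or a kinetic Langevin diffusion with any quadratic potential. If the copies have equal velocities, and positions that differ by $y$, then \eqref{eq:formula} gives
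\[
 u(0,y)\sim\bigl(8\lambda\,c(y)\bigr)^{1/2}\qquad(y\to0).
\]

Next consider scalar Brownian motion with $n$ iterated integrals. Suppose that only the $k$th integrals differ, by $y$, where $1\le k\le n$. By homogeneity, $u$ is asymptotic to a positive multiple of $|y|^{1/(k+1)}$. The total variation distance at time $t$ is of order $\min(1,|y|t^{-k-1/2})$, and a maximal coupling attains it for all $t$ \cite[\S2]{BK}. Averaging over the deadline shows that a maximal coupling fails with probability of order $|y|^{2/(2k+1)}$. Co-adaptedness thus costs a power of the separation in every integrated coordinate.

Formula \eqref{eq:formula} describes deterministic steering, at a cost of $\lambda$ per unit time and $c$ per unit variation of $x$. For $n=2$ this description fails, and randomness survives in the limit. Take the scalar case, in units with $\lambda=c=1$, and let $r$ be large. Waiting for unit time gives $U(r,-r,r/2)\le r+1$, and we have $U(0,-r,r/2)\le Cr^{1/2}$. By convexity,
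\[
 U(r-1,-r,r/2)\le r+Cr^{-1/2}.
\]
On the other hand, a deterministic path $X$ from $r-1$ to $0$, with duration $t_1$ and upward variation $w$, costs $r-1+2w+t_1$. To reach the origin it needs $\int X\,\ud t=r$ and $\int(1-t)X\,\ud t=r/2$, while $-w\le X\le r-1+w$. Suppose that its cost is less than $r+\frac12$. The first condition then forces $1\le t_1<\frac32$ and $w<\frac14$. So the second integral is at most $\frac12(r-\frac34)+\frac1{32}<r/2$, a contradiction.

\section{The no-diffusion region}\label{sec:region}

Throughout this section the flow is the shear \eqref{eq:shear}. Formula \eqref{eq:explicit} suggests that the diffusion-off boundary is close to $x=x_b(-y)$. To prove this we need derivatives of $\phi$ as well as its values. The diffusion-on boundary lies on a finer scale, which $U$ does not resolve.

Bounds on $y$ derivatives are understood to hold almost everywhere on every vertical line. Waiting and diffusing in \eqref{eq:dp} give, respectively,
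\begin{equation}\label{eq:super}
 v\phi_y\le\lambda\phi,\qquad D\phi_{xx}+v\phi_y\le\lambda\phi ,
\end{equation}
the second in the sense of distributions. We shall see that $\phi$ is locally Lipschitz in $y\neq0$. For $x>0$, the function $\phi(x,y)e^{-\lambda y/v(x)}$ is also continuous and monotone in $y$, and hence absolutely continuous. So $(x,y)\in\cN$ exactly when $v\phi_y=\lambda\phi$ on some vertical interval $(y,y+h)$.

\subsection{The marginal value of $y$}

We use the classical law of the integral $S$ in \eqref{eq:idle}. For $x>0$ it is the law of $\nu^2x^{\beta+2}/(D\,G)$, where $G$ has the gamma distribution with shape $\nu$. One checks this by verifying that the tail $F(x,t)$ of the latter law solves $x^\beta F_t=DF_{xx}$, with $F(0,t)=0$ and $F(x,0)=1$. The density of $S$ is therefore
\begin{equation}\label{eq:density}
 C_\nu\,x\,t^{-1-\nu}\exp\Bigl(-\frac{\nu^2x^{\beta+2}}{Dt}\Bigr),\qquad
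 C_\nu\equiv\frac{(\nu^2/D)^\nu}{\Gamma(\nu)} .
\end{equation}
With $B$ the Beta function, define
\begin{equation}\label{eq:ka}
 \alpha\equiv\frac{\beta+1}{1+\nu-p}=\frac{(\beta+1)^2(\beta+2)}{\beta^2+3\beta+1},\qquad
 \kappa_a\equiv\Bigl(\frac{C_\nu\,\kappa_b^{1-p}B(p,1+\nu-p)}{\beta}\Bigr)^{1/(1+\nu-p)},
\end{equation}
and $x_a(s)\equiv(s/\kappa_a)^{1/\alpha}$. These constants are chosen so that
\begin{equation}\label{eq:m}
 m(s)\equiv C_\nu\int_0^\infty\lambda(t/\kappa_b)^{p-1}(t+s)^{-1-\nu}\,\ud t
 =\frac{\beta\lambda}{x_a(s)^{\beta+1}} .
\end{equation}
Thus $x_a(s)$ is the point at which $\lambda/v$ has slope $-m(s)$. Since $\beta+1<\alpha<\beta+2$,
\begin{equation}\label{eq:scales}
 x_b(s)\ll x_a(s)\ll s^\nu\qquad(s\downarrow0).
\end{equation}

\begin{lemma}\label{lem:deriv}
The function $\phi$ is locally Lipschitz in $y\ne0$, and $\psi\equiv-\log\phi$ satisfies
\begin{equation}\label{eq:slow}
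 \partial\psi/\partial|y|\le\psi/|y| .
\end{equation}
As $s\downarrow0$, for each fixed $M$,
\begin{align}
 \phi_y(x,-s)&=(1+o(1))\,\lambda/v\bigl(\max(x,x_b(s))\bigr)
 &&\text{uniformly in }0\le x\le Ms^p,\label{eq:grad}\\
 \phi_y(x,-s)&\ge-(1+o(1))\,m(s)\,x&&\text{uniformly in }x>0.\label{eq:slope}
\end{align}
In particular, $f'(s)\sim\lambda(s/\kappa_b)^{p-1}$.
\end{lemma}

\begin{proof}
Slowing a control down by a factor $r\ge1$ multiplies both the elapsed time and the change in $Y$ by $r$. By Jensen's inequality, $\phi(x,ry)\ge\phi(x,y)^r$. This gives \eqref{eq:slow}, and so $\partial u/\partial|y|\le\phi\psi/|y|\le u/|y|$. In particular, $0\le f'(y)\le Cy^{p-1}$ for $y>0$. By \eqref{eq:quadrant},
\begin{equation}\label{eq:uyq}
 0\le u_y(x,y)=\bE^x[e^{-\lambda T}f'(y+S)]\le Cy^{p-1}\qquad(x\ge0,\ y>0).
\end{equation}

To bound $u_y$ from above in $y<0$, we compare paths in the manner of Karatzas and Shreve \cite{KS84}. Take an optimal control from $(x,y)$, with $x>0$, and use the notation of \eqref{eq:idle}. From $(x,y+h)$, follow the same control, but delete its idle time until $\int v(X)\,\ud I$ reaches $h$ or $X$ hits $0$. This time change is again a control. It reaches $X=0$ no later than the original, with $Y=y+S+\max(h,J)$. Since $f$ is nonincreasing on the negative axis and nondecreasing on the positive axis, \eqref{eq:dp} gives
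\[
 u(x,y+h)-u(x,y)\le\bE^x\bigl[f((y+S+h)^+)-f((y+S)^+)\bigr].
\]
By \eqref{eq:density}, it follows that
\begin{equation}\label{eq:uyneg}
 u_y(x,-s)\le C_\nu\,x\int_0^\infty f'(t)(t+s)^{-1-\nu}\,\ud t\le Cx\,s^{p-1-\nu}.
\end{equation}
With the evenness of $u$, these bounds show that $u_y$ is locally bounded in $y\ne0$. Then \eqref{eq:super} bounds $\phi_{xx}$ locally from above, so $\phi$ is locally Lipschitz there.

Now fix a compact subset of $\{y\neq0\}$. On its image under $\delta_\eps$, the same bounds give $|u_y|\le C\eps^{-\beta}$, because $p>\nu$. So $\phi_{xx}\le C$ there, which means that $\partial_x^2U_\eps\ge-C\eps$. When convex functions converge to a continuously differentiable function, their derivatives converge locally uniformly. Applying this to $U_\eps+C\eps x^2$ gives $\partial_xU_\eps\to U_x$ in $L^\infty_{\mathrm{loc}}(y\ne0)$.

By \eqref{eq:brown}, $r\mapsto\psi(r^{1/2}x,r^{1+\beta/2}y)$ is an infimum of concave functions, and so is concave. The functions $\eps^{-1}\psi\circ\delta_\eps$ share this property. They converge to $U$, and their gradients are $(1+O(\eps))\nabla U_\eps$. Hence the derivative of $U_\eps$ along $x\partial_x+(\beta+2)y\partial_y$ also converges. This direction is independent of $\partial_x$ when $y\ne0$, so $\partial_yU_\eps\to U_y$ in $L^\infty_{\mathrm{loc}}(y\ne0)$. By continuity, the resulting bounds on difference quotients hold on every vertical line.

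Now \eqref{eq:Us} gives \eqref{eq:grad}, and the case $x=0$ gives the asymptotics of $f'$. Finally, \eqref{eq:slope} follows from \eqref{eq:uyneg} and \eqref{eq:m} by dominated convergence.
\end{proof}

In the next three lemmas, $\eta\in(0,1)$ is fixed.

\subsection{Below the diffusion-off boundary}

\begin{lemma}\label{lem:below}
For small $x>0$, no point $(x,-s)$ with $s>(1+\eta)\kappa_bx^{\beta+1}$ lies in $\cN$.
\end{lemma}

\begin{proof}
By \eqref{eq:ysub}, $\psi(0,\cdot)$ is subadditive, and
\[
 \psi(x,-s)\le\psi(x,0)+\psi(0,-s)\le C(x+s^p+s).
\]
So \eqref{eq:slow} gives $\phi_y/\phi\le C(x/s+s^{p-1}+1)$. For a suitably large $M$, this is less than $\lambda/v(x)$ whenever $x$ is small and $s\ge Mx^{\beta+1}$. In the remaining range, $s$ is small and $x_b(s)\ge(1+\eta)^px$. There \eqref{eq:grad} gives $\phi_y/\phi<\lambda/v(x)$.
\end{proof}

\subsection{Above the diffusion-on boundary}

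\begin{lemma}\label{lem:above}
For small $s>0$, no point with $x>x_1\equiv(1+\eta)x_a(s)$ and $y\ge-s$ lies in $\cN$.
\end{lemma}

\begin{proof}
Diffuse until $X$ hits $x_1$, at time $T_1$, and let $S_1$ be the change in $Y$. Put
\[
 \hat\phi(x,y)\equiv\bE^x[e^{-\lambda T_1}\phi(x_1,y+S_1)] .
\]
Then $\hat\phi\le\phi$, and $D\hat\phi_{xx}+v\hat\phi_y=\lambda\hat\phi$ in $x>x_1$, in the sense of distributions. We claim that
\begin{equation}\label{eq:claim}
 v\hat\phi_y<\lambda\hat\phi\qquad(x>x_1,\ y>-s).
\end{equation}
Suppose that this holds. Average $\hat\phi$ over small upward shifts in $y$, against a smooth kernel. The average is smooth in $y$, and by the equation it is twice continuously differentiable in $x$. By \eqref{eq:claim} and It\^o's formula, its product with $e^{-\lambda t}$ is a supermartingale under every control, until $X$ hits $x_1$. Removing the average and using \eqref{eq:dp}, we get $\phi=\hat\phi$ in the region. The lemma then follows from \eqref{eq:claim}.

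For $y>0$, \eqref{eq:claim} follows from \eqref{eq:uyq}. For $y<0$, apply the first inequality of \eqref{eq:super} on the line $x=x_1$. This gives
\begin{equation}\label{eq:gain}
 \frac{\lambda\hat\phi}{v(x)}-\hat\phi_y\ge
 Q(x,y)-\Bigl(\frac\lambda{v(x_1)}-\frac\lambda{v(x)}\Bigr)\bE^x[e^{-\lambda T_1};\,y+S_1\le0],
\end{equation}
where
\[
 Q(x,y)\equiv\bE^x[e^{-\lambda T_1}u_y(x_1,y+S_1);\,y+S_1>0]\ge0 .
\]
Put $x_2\equiv(1+\beta^{-1})x_1$. We show that, as $s\downarrow0$,
\begin{equation}\label{eq:Q}
 Q(x,y)\ge(1-o(1))\,m(s)\,(x-x_1)\qquad\text{uniformly in }x_1<x\le x_2,\ -s\le y\le0 .
\end{equation}

It suffices to work along sequences with $-y/s\to\theta\in[0,1]$. The function $\ell(x)\equiv\bE^x[e^{-S}]$ solves $D\ell''=x^\beta\ell$, so it is continuously differentiable up to $x=0$. By \eqref{eq:density}, $-\ell'(0)=C_\nu\int_0^\infty(1-e^{-t})t^{-1-\nu}\,\ud t$. Scaling and the strong Markov property give
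\[
 \bE^x[e^{-rS_1/s}]=\ell\bigl((r/s)^\nu x\bigr)\big/\ell\bigl((r/s)^\nu x_1\bigr).
\]
Both arguments tend to zero, by \eqref{eq:scales}. So, for every $r>0$,
\[
 \frac{s^\nu}{x-x_1}\,\bE^x[1-e^{-rS_1/s}]\to C_\nu\int_0^\infty(1-e^{-rt})\,t^{-1-\nu}\,\ud t .
\]
Apply the continuity theorem for Laplace transforms to the tail functions, which are monotone. It shows that the law of $S_1/s$, multiplied by $s^\nu/(x-x_1)$, converges vaguely on $(0,\infty)$ to $C_\nu t^{-1-\nu}\,\ud t$. The weight $e^{-\lambda T_1}$ does not change this limit, because $\bE^x[1-e^{-\lambda T_1}]\le(\lambda/D)^{1/2}(x-x_1)$.

Also, \eqref{eq:uyq} and \eqref{eq:scales} give $u_y(x_1,ts)\ge(1-o(1))\lambda(ts/\kappa_b)^{p-1}$, locally uniformly in $t>0$. Restricting to compact ranges of $t$ and then enlarging them, we obtain
\[
 \liminf\frac{Q(x,y)}{(x-x_1)\,s^{p-1-\nu}}\ge
 C_\nu\int_0^\infty\lambda(t/\kappa_b)^{p-1}(t+\theta)^{-1-\nu}\,\ud t\ge m(1).
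\]
This proves \eqref{eq:Q}.

By convexity and \eqref{eq:m},
\[
 \frac\lambda{v(x_1)}-\frac\lambda{v(x)}\le\frac{\beta\lambda(x-x_1)}{x_1^{\beta+1}}
 =\frac{m(s)(x-x_1)}{(1+\eta)^{\beta+1}} .
\]
So the right-hand side of \eqref{eq:gain} is positive for $x\le x_2$. Moreover, \eqref{eq:Q} gives $Q(x_2,y)\ge\lambda/v(x_1)$ for $-s\le y\le0$. For $x>x_2$, apply the strong Markov property when $X$ hits $x_2$. Since $Y$ increases, we get
\[
 Q(x,y)\ge\frac\lambda{v(x_1)}\,\bE^x[e^{-\lambda T_1};\,y+S_1\le0].
\]
This expectation is positive when $y<0$. So the right-hand side of \eqref{eq:gain} is again positive, which proves \eqref{eq:claim}.
\end{proof}

\subsection{Between the boundaries}

It remains to show that waiting is exactly optimal at every point between the two curves. The reason is the strict convexity of $\lambda/v$, the price of changing $y$ by waiting: diffusing first raises the expected price. We exploit this with a quadratic barrier, as in the nondegeneracy argument for the obstacle problem \cite{Caf}.

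\begin{lemma}\label{lem:between}
For small $s>0$, every point $(x_0,-s)$ with $(1+\eta)x_b(s)\le x_0\le(1-\eta)x_a(s)$ lies in $\cN$.
\end{lemma}

\begin{proof}
Constants may depend on $\eta$, but not on $s$ or $x_0$. Put $\omega\equiv\lambda/v(x_0)$, $\xi\equiv x/x_0$ and $M\equiv2(2+\beta)/(\eta\beta)$. We work in the box
\[
 x_b(s)\le x\le Mx_0,\qquad -s\le y\le-(1-\eta/4)s .
\]

\emph{Bounds on $\phi$.} By \eqref{eq:m}, $m(s)\le(1-\eta)\beta\omega/x_0$. Also $m(-y)\le m(s)/(1-\eta/4)$ in the box, and $\phi\to1$ there. So for small $s$, \eqref{eq:slope} gives
\begin{equation}\label{eq:box1}
 \phi_y/\phi\ge-(1-\eta/2)\beta\omega\xi\qquad\text{in the box}.
\end{equation}
By \eqref{eq:grad},
\begin{equation}\label{eq:box2}
 \phi_y/\phi=(1+o(1))\,\omega\xi^{-\beta}\qquad\text{on its left side}.
\end{equation}
For $0<x\le4Mx_0$ and $s/2\le-y\le2s$, \eqref{eq:super} and \eqref{eq:slope} give $D\phi_{xx}\le\lambda+Cm(s)x^{\beta+1}\le C$. Comparing $\phi_x$ with the difference quotients over $[0,x]$ and $[x,2x]$, we deduce that
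\begin{equation}\label{eq:box3}
 |\phi_x|\le\frac{u(0,y)+u(2x,y)}x+Cx\le C\qquad\text{near the box}.
\end{equation}

\emph{The barrier.} Let $g(\xi)\equiv1-\beta(\xi-1)+\mu(\xi-1)^2$. Choose $\mu\in(0,M^{-2}]$ so small that $g(\xi)\le\xi^{-\beta}-\mu(\xi-1)^2$ on $(0,M]$. Then
\[
 g\le2+\beta\ \text{ on }(0,M],\qquad g(M)\le-(1-\eta/2)\beta M,\qquad
 \sup_{0<\xi\le1/(1+\eta)}\xi^\beta g(\xi)<1 .
\]
For $0<h\le\eta s/8$, put
\[
 \chi(x,y)\equiv\omega\Bigl(g(\xi)-\Lambda\,\frac{y+s-h}{s}\Bigr),\qquad
 \Lambda\equiv\frac{8(2+\beta+\beta M)}\eta .
\]
Consider points of the box with $y\ge-s+h$. At these points $v\chi\le\lambda$. If such a point is on the left side, the right side or the top, then \eqref{eq:box1} and \eqref{eq:box2} show that $\chi(x,y)$ is a lower bound for $\phi_y/\phi$ on the whole vertical section of the box through it. Integrating, we find at these boundary points that
\begin{equation}\label{eq:exit}
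 \phi(x,y-H)\le\phi(x,y)\,e^{-H\chi(x,y)}\qquad(0\le H\le h).
\end{equation}

\emph{The comparison.} Take an optimal control from $(x_0,-s)$, and put
\[
 H_t\equiv h-\int_0^tv(X)\,\ud I,\qquad \tilde Y_t\equiv Y_t+H_t .
\]
Then $\tilde Y_0=-s+h$ and $\ud\tilde Y=v(X)\,\ud q$. Let $\rho$ be the first time at which $H=0$, or $(X,\tilde Y)$ reaches a side or the top of the box. This time is bounded, because $Y\le\tilde Y$ and $Y$ increases at rate at least $v(x_b(s))$. Also $\rho\le\tau$. Consider
\[
 \Sigma_t\equiv e^{-\lambda t}\phi(X_t,\tilde Y_t)\,e^{-H_t\chi(X_t,\tilde Y_t)} .
\]
If $\phi$ is smooth, It\^o's formula and $\ud t=\ud I+\ud q$ show that the drift of $\ud\Sigma/\Sigma$ is
\[
 (v\chi-\lambda)\,\ud I+\frac{D\phi_{xx}+v\phi_y-\lambda\phi}\phi\,\ud q
 -H\Bigl(D\chi_{xx}+v\chi_y+2D\chi_x\frac{\phi_x}\phi-DH\chi_x^2\Bigr)\ud q .
\]
The first two terms are nonpositive. In the last bracket, $D\chi_{xx}=2D\mu\omega/x_0^2$. By \eqref{eq:box3}, the other terms in that bracket have total modulus at most
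\[
 C\,\frac\omega{x_0^2}\Bigl(\frac{x_0^{\beta+2}}s+x_0+h\omega\Bigr).
\]
By \eqref{eq:scales}, the bracket is positive once $s$, and then $h$, are small enough.

In general, apply this calculation to mollifications of $\phi$. They satisfy \eqref{eq:box3}. They satisfy the second inequality of \eqref{eq:super} up to an error that tends to zero uniformly, because $v$ is continuous and $\phi_y$ is bounded near the box. In the limit, $\bE\Sigma_\rho\le\Sigma_0$. With \eqref{eq:dp} and \eqref{eq:exit}, this gives
\[
 \phi(x_0,-s)=\bE[e^{-\lambda\rho}\phi(X_\rho,Y_\rho)]\le\bE\Sigma_\rho
 \le e^{-\lambda h/v(x_0)}\phi(x_0,-s+h).
\]
The reverse inequality holds by \eqref{eq:dp}, so $(x_0,-s)\in\cN$.
\end{proof}

By \eqref{eq:uyq}, $\cN$ contains no point with $y\ge0$. Since $\eta$ is arbitrary, Lemmas~\ref{lem:below}, \ref{lem:above} and \ref{lem:between} prove the following theorem.

\begin{theorem}\label{thm:boundary}
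Let $v(x)=\sgn(x)|x|^\beta$ with $\beta>0$, and let $\cN$ be the no-diffusion region \eqref{eq:N}. As $x\downarrow0$, its boundaries satisfy
\[
 b(x)\sim-\kappa_b\,x^{\beta+1},\qquad a(x)\sim-\kappa_a\,x^\alpha ,
\]
with $\kappa_b$, $\kappa_a$ and $\alpha$ given by \eqref{eq:kb} and \eqref{eq:ka}. For every $\eta\in(0,1)$ and all sufficiently small $x>0$, the region contains every point $(x,y)$ with $(1-\eta)b(x)\le y\le(1+\eta)a(x)$. In particular, for the Kolmogorov diffusion,
\[
 b(x)\sim-\frac{2c}\lambda\,x^2,\qquad
 a(x)\sim-\biggl(\sqrt{\frac{2c}\lambda}\;\frac{B(\frac12,\frac56)}{(9D)^{1/3}\,\Gamma(\frac13)}\biggr)^{6/5}x^{12/5}.
\]
\end{theorem}

Since $\beta^2+2\beta+9<(\beta+3)^2$, the exponent in \eqref{eq:conj} is strictly less than $\beta+1$. So the conjecture fails for every $\beta>0$.

\section{Discussion}\label{sec:discussion}

We can now describe the near field of the optimal coupling of the Kolmogorov diffusion. From a small separation $(0,-s)$, to leading order one can do no better than to reflect until the velocities differ by $x_b(s)=(\lambda s/2c)^{1/2}$, and then to couple synchronously. Half of the probability of failure, $(8\lambda cs)^{1/2}$, comes from the deadline falling during the wait. The other half comes from rare long excursions while the velocity difference is being created and removed.

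The wait should end slightly before the positions agree. A remaining deficit in $y$ is useful if the next excursion of $x$ is long, because it offsets the displacement that the excursion builds up. Its marginal value is $m(s)x$, and matching the slope of this function with that of $\lambda/v$ gives the exponent $12/5$.

The argument for \eqref{eq:conj} in \cite{JM} balances the chance of missing the deadline on one half-wind against the chance of returning to the scale of the previous wind. It counts such a return as a failure. By Lemma~\ref{lem:upper}, however, a return to scale $x$ costs only $O(x)$, since the particle can try again. This changes the balance.

The numerical exponents reported in \cite{JM} are close to \eqref{eq:conj}; for $\beta=1$ the fitted value is $1.760$. We have not repeated those computations, but there is a likely source of bias. The total variation distance from separation $(x,0)$ equals that between two Brownian motions started $2x$ apart. This gives $c\ge2(\lambda/D)^{1/2}$, so $-b(x)/x^2$ tends to at least $4(\lambda D)^{-1/2}$ at the origin. The formal far-field limit of the same ratio in \cite{JM} is $\frac23(\lambda D)^{-1/2}$. A logarithmic fit at intermediate scales would read this decrease as an exponent below $2$.

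Some questions remain. The norm $c$ records what happens to paths that leave the near field, so evaluating it appears to need the global solution. We have not shown that the boundaries of $\cN$ are smooth curves, or excluded finer structure in the thin layers left out of Theorem~\ref{thm:boundary}. For two or more iterated integrals the limit $U$ can involve a real gamble, and it would be interesting to find it explicitly, together with its switching surfaces.

\end{document}
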